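\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\Ep}{\mathrm{E}_P}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{A short proof of uniform size control for the\\ orthogonalized Anderson-Rubin test of the LATE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the two main theorems of \citet{ma} on the local average treatment effect (LATE) with many covariates: a uniform central limit theorem for the cross-fitted score process, and uniform size control for the orthogonalized Anderson-Rubin test. We write the score as a conditional expectation plus a weighted residual. Elementary inequalities then reduce both theorems to the classical limit theorems in two dimensions. The original argument relies on three properties that its printed hypotheses do not imply. We state these as conditions and show that none can be dropped: without any one of them, the test can reject a true null with probability tending to one.
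\end{abstract}

\section{Introduction}
We give a short, self-contained proof that the orthogonalized Anderson-Rubin (AR) test of \citet{ma} has uniformly correct asymptotic size, whatever the strength of the instrument and the number of covariates. The same argument gives the uniform functional central limit theorem, the uniform consistency of the covariance estimator, and the limiting power.\footnote{These are Theorems 3.1 and 3.2 and Proposition 1 of \citet{ma}. All numbering refers to the revised version of that paper, which uses the orthogonalized AR statistic.}

The proof rests on one formula. Let $R=(Y,D)'$ collect the outcome and the treatment, and let $\mu$ be a candidate for the regression of $R$ on the instrument $Z$ and the covariates $X$. Let $w$ and $w_0$ be the candidate and true signed inverse propensity weights. The score at $\theta$ is the inner product of $(1,-\theta)'$ with
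\[
\Ep[w_0\mu\mid X]+w(R-\mu).
\]
Conditional expectation preserves means and does not increase norms. The bias of the score, its moments and its continuity in the nuisance functions can therefore all be read from this formula. Since $\theta$ does not appear in it, the score process is the image of one random point in the plane under a fixed linear map. No G\^ateaux derivatives, lasso theory, higher moments of fitted scores or equicontinuity arguments are needed.

The theorems cannot be proved exactly as printed, because in that form they are false. The original proof uses that the fitted propensity scores stay away from zero and one, that the score variance stays away from zero, and that the bias is $o_P(N^{-1/2})$. None of these follows from the printed hypotheses. We assume the first two and the usual product rate for the third, and we show by counterexample that none of the three conditions can be omitted. Apart from this correction, our hypotheses are weaker than the original ones and our conclusions are at least as strong.

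\subsection{Relations to the Literature}
The test is a descendant of those of \citet{ar} and \citet{sw}, applied to the LATE of \citet{ia}. Its score is the augmented inverse propensity weighted score of \citet{rrz} and \citet{tan}, cross-fitted as in \citet{dml}. \citet{ma} proves a general theorem for linear orthogonal scores, with one equicontinuity argument for the process and another for its covariance, and then verifies the hypotheses term by term for the LATE. \citet{meng} obtains related uniform results in the partially linear model.

The shortest other route to size control that we know is to apply the general theorem of \citet{cns} to the outcome $Y-\theta_0D$, and our proof is closest to theirs. Their result concerns one scalar functional at a time. It uses the Berry-Esseen theorem and a separate theorem on variance estimation. It also takes mean-square continuity of the functional and third and fourth moments of the score as inputs, to be checked in each application. They use the weight $w_0$ as a Riesz representer, that is, through an identity between unconditional means. We keep the conditioning on $X$, which turns both checks into Jensen's inequality, and we need only $q>2$ moments. Their theorem covers many more functionals and gives finite-sample bounds, which ours does not.

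The individual tools are known. The conditional identity is the usual one behind inverse propensity weighting. The product form of the bias and the device of conditioning on the training sample are in \citet{dml} and are reviewed by \citet{kennedy}. \citet{takatsu} and \citet{slm} treat the LATE through a pair of doubly robust means; the latter cite \citet{ma} for uniform validity. The comparison of sample standard deviations by the triangle inequality appears, for example, in \citet{cs}. The passage from subsequences to uniformity is standard \citep{acg}. Our contributions are the arrangement that makes the remaining steps unnecessary, and the counterexamples. The first counterexample adapts the rare-event idea of \citet{bs}. The other two exploit lasso under-selection, whose effect on bias is studied by \citet{wz}.

\subsection{Outline}
Section \ref{sec:overview} defines the test, Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} comments on their scope. Appendices \ref{app:lemmas} and \ref{app:proofs} contain the whole proof. Appendix \ref{app:counter} contains the counterexamples, on which the proof does not depend.

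\section{Overview}\label{sec:overview}
\subsection{Notation and Target Parameter}
The data are $N$ independent copies $W_i$ of $W=(Y,D,Z,X)$, drawn from a law $P$ in a class $\mathcal P_N$. The treatment $D$ and the instrument $Z$ are binary, and the dimension of $X$ may depend on $N$ in any way. Put
\[
g_0(Z,X)=\Ep[Y\mid Z,X],\qquad m_0(Z,X)=\Ep[D\mid Z,X],\qquad p_0(X)=\Ep[Z\mid X],
\]
with errors $u=Y-g_0$, $v=D-m_0$ and $e=Z-p_0$. Under the usual identifying conditions, the share of compliers is $B_N=\Ep[m_0(1,X)-m_0(0,X)]$, and $B_N\theta_{\rm LATE}=\Ep[g_0(1,X)-g_0(0,X)]$.

We write $|\cdot|$ for the Euclidean norm and $\|f\|_q=(\Ep|f(W)|^q)^{1/q}$. When $f$ is estimated, $\Ep[f(W)]$ and $\|f\|_q$ integrate over a fresh draw $W$ with $f$ held fixed. A quantity that is undefined on an event of vanishing probability is set to zero there.

\subsection{Anderson-Rubin-Type Neyman Orthogonal Score}
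For nuisance functions $\eta=(g,m,p)$, define
\[
R=\binom{Y}{D},\qquad \mu=\binom{g}{m},\qquad \ell_\theta=\binom{1}{-\theta},\qquad w=\frac{1}{p(X)+Z-1}.
\]
Thus $w=1/p(X)$ if $Z=1$ and $w=-1/(1-p(X))$ if $Z=0$. The true values are $\eta_0$, $\mu_0$ and $w_0$. The score of \citet{ma} is
\[
\psi(W;\theta,\eta)=\ell_\theta'\phi(W;\eta),\qquad
\phi(W;\eta)=\mu(1,X)-\mu(0,X)+w\,(R-\mu(Z,X)).
\]
Averaging over the two values of $Z$ gives $\Ep[w_0\,\mu(Z,X)\mid X]=\mu(1,X)-\mu(0,X)$. Writing $\mu$ for $\mu(Z,X)$, we obtain
\begin{equation}\label{eq:key}
\phi(W;\eta)=\Ep[w_0\mu\mid X]+w(R-\mu).
\end{equation}
Let $S(\theta)=\Ep[\psi(W;\theta,\eta_0)]$, which equals $B_N(\theta_{\rm LATE}-\theta)$ under the identifying conditions. Let $\Sigma_P=\Var_P\phi(W;\eta_0)$. The covariance function of the true score is $\Omega(\theta_1,\theta_2)=\ell_{\theta_1}'\Sigma_P\ell_{\theta_2}$.

\subsection{Inference Procedure}
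Fix $K\ge2$ and split $\{1,\dots,N\}$ into folds $I_1,\dots,I_K$ whose sizes differ by at most one. The split is independent of the data, and we condition on it. The estimate $\hat\eta_k=(\hat g_k,\hat m_k,\hat p_k)$ is computed from the observations outside $I_k$, by the lasso or any other method. For $i\in I_k$, put $\hat\psi_i(\theta)=\psi(W_i;\theta,\hat\eta_k)$.

Let $\hat q_N(\theta)$ be the sample mean of the $\hat\psi_i(\theta)$. Let $\hat\Omega(\theta_1,\theta_2)$ be the sample covariance, with divisor $N$, of the $\hat\psi_i(\theta_1)$ and $\hat\psi_i(\theta_2)$. For $\theta_0$ in the parameter space $\Theta\subset\mathbb R$, the test rejects $H_0:S(\theta_0)=0$ at level $\alpha\in(0,1)$ when
\[
AR(\theta_0)=\frac{N\hat q_N(\theta_0)^2}{\hat\Omega(\theta_0,\theta_0)}>\chi^2_{1,1-\alpha},
\]
where $x/0=\infty$ for $x>0$ and $0/0=0$. The centered score process is
\[
\hat{\mathbb G}_N(\theta)=\frac1{\sqrt N}\sum_{k=1}^K\sum_{i\in I_k}\bigl\{\hat\psi_i(\theta)-\Ep[\psi(W;\theta,\hat\eta_k)]\bigr\},\qquad\theta\in\Theta.
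\]

\section{Theory}\label{sec:theory}
The constants $\varepsilon\in(0,1/2)$, $q>2$ and $C_1$ and the sequence $r_N\to0$ do not depend on $P$. All limits in the two assumptions are uniform over $P\in\mathcal P_N$.

\begin{assumption}[Regularity]\label{a:reg}\leavevmode
\begin{enumerate}[(i)]
\item $\varepsilon\le p_0(X)\le1-\varepsilon$ almost surely.
\item $\|Y\|_q\le C_1$, and $\Ep[u^2\mid X]\le C_1$ almost surely.
\item $\Theta$ is compact.
\item With probability tending to one, $\|\hat\mu_k-\mu_0\|_2+\|\hat p_k-p_0\|_2\le r_N$ for all $k$.
\end{enumerate}
\end{assumption}

Each item is among the hypotheses of \citet[Assumptions 3.1(iv) and 3.2(iii)--(vi)]{ma}, which are listed in full in Appendix \ref{app:printed}. In particular, (iv) is assumed there with $r_N$ a multiple of $\sqrt{s_N\log a_N/N}$, where $s_N$ is the sparsity index and $a_N=\max(N,\dim X)$. The growth condition imposed there makes this $r_N$ tend to zero.

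\begin{assumption}[Conditions missing from the printed statements]\label{a:add}\leavevmode
\begin{enumerate}[(i)]
\item Fitted overlap: with probability tending to one, every $\hat p_k$ satisfies $\varepsilon\le\hat p_k(x)\le1-\varepsilon$ for $P$-almost all $x$.
\item Nondegeneracy: $\Omega(\theta_0,\theta_0)\ge\varepsilon$.
\item Product rate: $\sqrt N\max_k\|\hat\mu_k-\mu_0\|_2\|\hat p_k-p_0\|_2\to0$ in probability.
\end{enumerate}
\end{assumption}

\begin{remark}[Role in the original proof]
Part (i) is invoked in Step 4 of Appendix C.2 of \citet{ma}. Part (ii) is deduced in Step 2 of that appendix from a lower bound on $\Ep[u^2]$, which overlooks cancellation between $u$ and $\theta_0v$. Appendix C.3 there passes from $\hat{\mathbb G}_N(\theta_0)$ to $\sqrt N\hat q_N(\theta_0)$ without bounding the difference. Part (iii) supplies that bound.
\end{remark}

\begin{remark}[Sufficient conditions]\label{rem:suff}
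Clipping $\hat p_k$ to $[\varepsilon,1-\varepsilon]$ enforces (i) and cannot increase its error. For (ii), conditioning on $(Z,X)$ and using $|w_0|\ge1$ gives $\Omega(\theta_0,\theta_0)\ge\|u-\theta_0v\|_2^2$, so the printed hypotheses suffice when $\theta_0=0$. Under the printed rates, (iii) holds if $s_N^2\log^2a_N/N\to0$.
\end{remark}

Let $\mathbb G_P$ be the centered Gaussian process on $\Theta$ with covariance function $\Omega$. Let $BL_1$ be the set of real functions on $C(\Theta)$ that are bounded by one and $1$-Lipschitz in the supremum norm.

\begin{theorem}[Weak convergence]\label{thm:clt}
Under Assumptions \ref{a:reg} and \ref{a:add}(i),
\[
\sup_{P\in\mathcal P_N}\sup_{f\in BL_1}\bigl|\mathrm E f(\hat{\mathbb G}_N)-\mathrm E f(\mathbb G_P)\bigr|\to0,
\]
and for every $\delta>0$,
\[
\sup_{P\in\mathcal P_N}P\Bigl(\sup_{\theta_1,\theta_2\in\Theta}\bigl|\hat\Omega(\theta_1,\theta_2)-\Omega(\theta_1,\theta_2)\bigr|>\delta\Bigr)\to0.
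\]
\end{theorem}
\begin{proof}The argument is in Appendix \ref{app:clt}.\end{proof}

In the next two results, $\theta_0\in\Theta$ may depend on $N$ and $P$. Taking $\theta_0=\theta_{\rm LATE}$ shows that the inverted test has coverage tending to $1-\alpha$ uniformly.

\begin{theorem}[Uniform size]\label{thm:size}
Under Assumptions \ref{a:reg} and \ref{a:add},
\[
\sup_{P\in\mathcal P_N:\,S(\theta_0)=0}\bigl|P\bigl(AR(\theta_0)>\chi^2_{1,1-\alpha}\bigr)-\alpha\bigr|\to0.
\]
\end{theorem}

\begin{proposition}[Asymptotic power]\label{prop:power}
Let $\nu=\sqrt N S(\theta_0)/\Omega(\theta_0,\theta_0)^{1/2}$, and let $\zeta$ be standard normal. Under Assumptions \ref{a:reg} and \ref{a:add},
\[
\sup_{P\in\mathcal P_N}\bigl|P\bigl(AR(\theta_0)>\chi^2_{1,1-\alpha}\bigr)-\Pr\bigl((\zeta+\nu)^2>\chi^2_{1,1-\alpha}\bigr)\bigr|\to0.
\]
\end{proposition}
\begin{proof}Both results are proved in Appendix \ref{app:size}.\end{proof}

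Nothing is assumed about $B_N$. The proposition thus covers fixed alternatives under weak identification and local alternatives under strong identification. The last result shows that no part of Assumption \ref{a:add} can be removed, even for the original lasso algorithm.

\begin{proposition}[The added conditions cannot be dropped]\label{prop:counter}
Let $\hat\eta_k$ be computed by Algorithm 2.1 of \citet{ma}. For each part of Assumption \ref{a:add}, there are a fixed $\theta_0$ and a sequence of laws satisfying $H_0$, the other two parts, and all the printed hypotheses as read in Appendix \ref{app:printed}, along which $AR(\theta_0)\to\infty$ in probability. In the sequence for part (i), also $\hat\Omega(\theta_0,\theta_0)\to\infty$ in probability while $\Omega(\theta_0,\theta_0)$ stays bounded.
\end{proposition}
\begin{proof}The three sequences are constructed in Appendix \ref{app:counter}.\end{proof}

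\section{Conclusion}\label{sec:conclusion}
Formula \eqref{eq:key} reduces the theory of the orthogonalized AR test to that of a bivariate sample mean. The covariates enter only through mean-square prediction errors, and the first stage is never inverted. This explains why neither their number nor the strength of the instrument matters. In practice, the counterexamples argue for clipping the fitted propensity score, and for caution when $Y-\theta_0D$ is nearly a function of the covariates. We have not treated the conditional test for overidentified models in Appendix B of \citet{ma}.

\appendix
\section*{Appendix}
\section{Useful Lemmas}\label{app:lemmas}
Below, $C$ denotes constants that depend only on $\varepsilon$ and $C_1$.

\begin{lemma}\label{lem:score}
Let Assumption \ref{a:reg}(i)--(ii) hold. Let $\eta$ be nonrandom, with $\varepsilon\le p(X)\le1-\varepsilon$ almost surely and $h=\mu-\mu_0$ square integrable. Put $d=\phi(W;\eta)-\phi(W;\eta_0)$. Then $\Ep[d]=\Ep[(w_0-w)h]$, and
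\[
\|\phi(W;\eta_0)\|_q\le C,\qquad
\|d\|_2\le C(\|h\|_2+\|p-p_0\|_2),\qquad
|\Ep[d]|\le C\|h\|_2\|p-p_0\|_2.
\]
\end{lemma}
\begin{proof}
We have $|w|,|w_0|\le1/\varepsilon$ and $w-w_0=ww_0(p_0-p)$. By Jensen's inequality, conditional expectation does not increase $L^2$ or $L^q$ norms. Hence $\|\mu_0\|_q\le\|R\|_q$, and \eqref{eq:key} gives $\|\phi(W;\eta_0)\|_q\le3\|R\|_q/\varepsilon$. Subtracting two instances of \eqref{eq:key} gives
\[
d=\Ep[w_0h\mid X]-wh+(w-w_0)(R-\mu_0).
\]
The first two terms each have $L^2$ norm at most $\|h\|_2/\varepsilon$. The third has norm at most $C\|p-p_0\|_2$, because $\Ep[|R-\mu_0|^2\mid X]\le C_1+1$. The third term also has mean zero given $(Z,X)$. So $\Ep[d]=\Ep[(w_0-w)h]$, and the Cauchy-Schwarz inequality gives the last bound.
\end{proof}

For $i\in I_k$, define the true score vector, its estimation error and the bias by
\[
\phi_i=\phi(W_i;\eta_0),\qquad d_i=\phi(W_i;\hat\eta_k)-\phi_i,\qquad b_i=\Ep[\phi(W;\hat\eta_k)-\phi(W;\eta_0)].
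\]

\begin{lemma}\label{lem:cross}
Under Assumptions \ref{a:reg} and \ref{a:add}(i), along any sequence $P_N\in\mathcal P_N$,
\[
\frac1{\sqrt N}\sum_{i=1}^N(d_i-b_i)=O_P(r_N),\qquad \frac1N\sum_{i=1}^N|d_i|^2=O_P(r_N^2).
\]
\end{lemma}
\begin{proof}
Condition on the observations outside $I_k$, which fixes $\hat\eta_k$. With probability tending to one, $\hat\eta_k$ obeys the bounds in Assumptions \ref{a:reg}(iv) and \ref{a:add}(i). When it does, the $d_i$ with $i\in I_k$ are conditionally independent with mean $b_i$, and their second moments are at most $Cr_N^2$ by Lemma \ref{lem:score}. Both $|\sum_{i\in I_k}(d_i-b_i)|^2$ and $\sum_{i\in I_k}|d_i|^2$ then have conditional mean at most $CNr_N^2$. Apply Markov's inequality and add over the $K$ folds.
\end{proof}

We also use the classical limit theorems in the following form.

\begin{lemma}\label{lem:classical}
For each $N$, let $\xi_1,\dots,\xi_N$ be i.i.d.\ in $\mathbb R^2$. Suppose that $\mathrm E|\xi_1|^q$ is bounded in $N$ for some $q>2$ and that $\Var\xi_1\to\Sigma$, possibly singular. Then $N^{-1/2}\sum_i(\xi_i-\mathrm E\xi_i)\Rightarrow\mathcal N(0,\Sigma)$, and the sample covariance matrix tends to $\Sigma$ in probability.
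\end{lemma}
\begin{proof}
The moment bound implies Lindeberg's condition, so the first claim is the Lindeberg-Feller theorem \citep[Proposition 2.27]{vdv}. The second is the weak law of large numbers: truncating an entry of $\xi_i$ or $\xi_i\xi_i'$ at $N^{1/4}$ changes it by $o(1)$ in $L^1$ and leaves a sample mean with variance at most $N^{-1/2}$.
\end{proof}

\section{Proofs of the Main Results}\label{app:proofs}
If one of the uniform limits failed, the quantity concerned would stay away from zero along some subsequence of laws $P_N\in\mathcal P_N$. The matrices $\Sigma_P$ are bounded by Lemma \ref{lem:score}. It therefore suffices to prove each limit along subsequences on which $\Sigma_{P_N}$ converges to some $\Sigma$, and we may pass to further subsequences freely.

\subsection{Proof of Theorem \ref{thm:clt}}\label{app:clt}
\begin{proof}
By definition, $\hat{\mathbb G}_N(\theta)=\ell_\theta'V_N$, where
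\[
V_N=\frac1{\sqrt N}\sum_i(\phi_i-\Ep\phi_i)+\frac1{\sqrt N}\sum_i(d_i-b_i).
\]
Lemmas \ref{lem:score}--\ref{lem:classical} give $V_N\Rightarrow\mathcal N(0,\Sigma)$. The map $x\mapsto(\ell_\theta'x)_{\theta\in\Theta}$ is continuous from $\mathbb R^2$ to $C(\Theta)$. It sends $V_N$ to $\hat{\mathbb G}_N$, and an $\mathcal N(0,\Sigma_{P_N})$ vector to $\mathbb G_{P_N}$. The two processes thus have the same weak limit. This proves the first claim, since the bounded Lipschitz distance metrizes weak convergence on a separable metric space \citep[Section 1.12]{vw}.

Let $\hat\Sigma$ and $\tilde\Sigma$ be the sample covariance matrices of the $\phi_i+d_i$ and of the $\phi_i$. The sample standard deviation is a seminorm, and it is at most the root mean square. Hence, for $t\in\mathbb R^2$,
\[
\bigl|(t'\hat\Sigma t)^{1/2}-(t'\tilde\Sigma t)^{1/2}\bigr|\le|t|\Bigl(\frac1N\sum_i|d_i|^2\Bigr)^{1/2}=o_P(1).
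\]
Since $\tilde\Sigma\to\Sigma$ in probability, so does $\hat\Sigma$. The second claim follows, because $\hat\Omega(\theta_1,\theta_2)-\Omega(\theta_1,\theta_2)=\ell_{\theta_1}'(\hat\Sigma-\Sigma_{P_N})\ell_{\theta_2}$ and $\ell_\theta$ is bounded on $\Theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:size} and Proposition \ref{prop:power}}\label{app:size}
\begin{proof}
We may assume that $\theta_0$ converges in $\Theta$ and that $\nu\to\nu_*\in[-\infty,\infty]$. By definition,
\begin{equation}\label{eq:split}
\sqrt N\hat q_N(\theta_0)=\sqrt NS(\theta_0)+\ell_{\theta_0}'V_N+\frac1{\sqrt N}\sum_i\ell_{\theta_0}'b_i.
\end{equation}
The last term is $o_P(1)$ by Lemma \ref{lem:score} and the product rate. Since $\Omega(\theta_0,\theta_0)\ge\varepsilon$, the limits of $V_N$ and $\hat\Sigma$ give
\[
AR(\theta_0)=(1+o_P(1))(\nu+\zeta_N)^2,\qquad\text{where }\zeta_N\Rightarrow\mathcal N(0,1).
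\]
Both probabilities in Proposition \ref{prop:power} therefore tend to $\Pr((\zeta+\nu_*)^2>\chi^2_{1,1-\alpha})$, read as one if $\nu_*$ is infinite. Under $H_0$ we have $\nu=0$, and this limit is $\alpha$.
\end{proof}

\section{Counterexamples: Proof of Proposition \ref{prop:counter}}\label{app:counter}
\subsection{The Printed Hypotheses and Algorithm}\label{app:printed}
Let $\Lambda$ be the logistic distribution function. The model and Assumptions 3.1--3.2 of \citet{ma} require the following, for some $\Delta_N$ that tends to zero at most polynomially fast.
\begin{enumerate}[(M1)]
\item Given $X$, the instrument is independent of the potential outcomes and treatments. Exclusion and monotonicity hold, and $p_0,m_0\in(\varepsilon,1-\varepsilon)$. Also $B_N>0$, the sequence $\sqrt NB_N$ is bounded or diverges, and $\Theta$ is compact.
\item The functions $g_0$ and $\Lambda^{-1}(m_0)$ are linear in $(Z,X)$, and $\Lambda^{-1}(p_0)$ is linear in $X$, with at most $s_N$ nonzero coefficients on $X$ in total. Both $N^{-1/3}\log a_N$ and $M_N^2s_N^2\log a_N/N$ are at most $\Delta_N$, where $M_N\ge\|Z\vee\max_j|X_j|\|_{2\omega}$ and $\omega>4$.
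\item With probability tending to one, the sparse eigenvalues of the sample Gram matrix of $(Z,X)$, of order $l_Ns_N$ for some $l_N\to\infty$, are bounded and bounded away from zero.
\item $\Ep[u^2\mid X]$ and $\Ep[X_j^2]$ are bounded and bounded away from zero. The norms $\|Y\|_q$, $\|X_j\|_3$, $\|X_ju\|_3$ and $\|X_jY\|_3$ are bounded.
\item With probability tending to one, the three fits have $L^2$ error at most a constant times $\sqrt{s_N\log a_N/N}$, and for all $j$ the sample means of $X_j^2u^2$, $X_j^2Y^2$, $X_j^2v^2$ and $X_j^2e^2$ are within $\Delta_N$ of their expectations.
\end{enumerate}
On a training sample of size $n$, the algorithm minimizes the average logistic loss (for $D$ and $Z$) or squared loss (for $Y$) plus the penalty
\[
\frac{1.1\,\Phi^{-1}(1-0.025/\dim X)}{\sqrt n}\sum_j\hat l_j|\beta_j|,
\]
where $\Phi$ is the standard normal distribution function. The coefficient on $Z$ is not penalized. The loading $\hat l_j$ starts as the root mean square of $X_j/2$ (logistic loss) or of $X_j(Y-\bar Y)$ (squared loss). It is updated a fixed number of times to the root mean square of $X_j$ times the current residual.

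We read two apparent misprints according to \citet{bcfh}, on which these conditions are modeled. Sparse eigenvalues are normalized by the Euclidean norm, and the residuals in the logistic loadings are squared.

In all three examples, $N$ is large, $L=\log N$, $\Delta_N=L^{-1/10}$, $\varepsilon=1/10$ and $\Theta=[-1,1]$, and $q\ge4$ is arbitrary. The potential treatments are $D(z)=\mathbf 1\{U\le1/2+z/4\}$, with $U$ uniform on $[0,1]$ and independent of the other primitives. Thus $m_0=\Lambda(Z\log3)$ and $B_N=1/4$, and (M1) will hold by construction. We use the inequality
\begin{equation}\label{eq:lower}
AR(\theta_0)\ge\Bigl(\sum_i\hat\psi_i(\theta_0)\Bigr)^2\Big/\sum_i\hat\psi_i(\theta_0)^2.
\end{equation}

\subsection{Without Nondegeneracy}
Let $X\equiv1$, $\pi=1/(NL)$ and $\tau=\pi^{1-1/q}$. Let $Z$ and $\xi$ be independent Bernoulli variables with means $1/2$ and $\pi$, and set
\[
Y(0)=0,\qquad Y(1)=1+\tau-\tau\xi/\pi.
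\]
Call this law $P_N$. Its LATE is $\theta_0=1$. We have $g_0=m_0=1/2+Z/4$, $\|Y\|_q\le3$ and $\Ep[u^2]\ge\Ep[v^2]\ge3/16$. So (M1)--(M4) hold with $s_N=2$, and Chebyshev's inequality gives the sample-mean part of (M5).

With probability at least $1-1/L$, every $\xi_i$ is zero. The sample then coincides with one from the law $Q_N$ under which $Y=(1+\tau)D$. Under $Q_N$ the loadings are bounded; for the squared loss, compare the objective with its value at zero. The first-order conditions say that each fit has average residual $O(N^{-1/2})$, and that the residuals of $D$ and of $Y$ sum to zero over $\{Z=1\}$. All three fits therefore have error $O_P(N^{-1/2})$ under $Q_N$. The same holds under $P_N$, because $\tau=o(N^{-1/2})$. This gives the rest of (M5) and Assumption \ref{a:add}(i) and (iii).

Under $Q_N$, the true score at $\theta_0=1$ is $\tau$ times the second coordinate of $\phi(W;\eta_0)$. That coordinate is bounded and has mean $1/4$. Lemmas \ref{lem:score} and \ref{lem:cross}, applied to $Q_N$ with $r_N=\sqrt{L/N}$, give
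\[
\sum_i\hat\psi_i(1)=N\tau\bigl(\tfrac14+o_P(1)\bigr)+O_P(L),\qquad
\sum_i\hat\psi_i(1)^2=O_P(N\tau^2+L)=O_P(L).
\]
Since $N\tau\ge N^{1/q}/L$, inequality \eqref{eq:lower} shows that $AR(1)\to\infty$ in probability under $Q_N$, and hence under $P_N$.

\subsection{A Common Design for the Other Two Examples}
Take one of the two choices
\[
\text{(a)}\quad J=\lfloor\sqrt N L^{-3/5}\rfloor,\ \ \pi=0;\qquad\qquad
\text{(b)}\quad J=\lfloor\sqrt N L^{-2}\rfloor,\ \ \pi=L/N.
\]
Put $\rho=L^{2/5}/\sqrt N$ and $\sigma=\rho\sqrt J=N^{-1/4+o(1)}$. With probability $1-\pi$, the coordinates of $X=(X_0,\dots,X_J)$ are independent uniform signs, and we call the observation \emph{regular}. Otherwise $X=x^*=L^4(-J\rho,1,\dots,1)$, and we call it \emph{exceptional}. With $u$ a further independent uniform sign, set
\[
H=\rho(X_1+\dots+X_J),\qquad p_0(X)=\Lambda(X_0+H),\qquad Y(0)=Y(1)=H+u.
\]
The LATE is $\theta_0=0$. Regular observations have $|H|\le J\rho\le L^{-1/5}$, and exceptional ones have $X_0+H=0$. So (M1), (M2) and (M4) hold with $s_N=2J+1$ and $M_N=2$. Remark \ref{rem:suff} gives $\Omega(0,0)\ge1$, so Assumption \ref{a:add}(ii) holds.

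For each regression, define the \emph{reference vector} by setting the true coefficients on $X_1,\dots,X_J$ to zero. The corresponding fits for $Z$, $Y$ and $D$ are $\Lambda(X_0)$, $0$ and $m_0$.

\begin{lemma}\label{lem:lasso}
In both designs, each lasso coefficient vector is within $o_P(\sigma)$ of its reference vector. The fits have $L^2$ error $O_P(\sigma)$, and (M3) and (M5) hold.
\end{lemma}
\begin{proof}
\textbf{Step 1.} There are $O_P(L)$ exceptional observations, with entries $O(L^4)$. They contribute $N^{-1+o(1)}$ to each population or sample moment below. As $J\le\sqrt N$, they contribute $o_P(\sigma)$ to the norm of a gradient and $o_P(1)$ to the norm of a Gram matrix. We may therefore compute these quantities under the regular law.

Under that law, $X$ has identity second-moment matrix and $\Var(Z\mid X)$ is bounded away from zero. The eigenvalues of the population Gram matrix of $(Z,X)$ thus lie in a fixed compact subset of $(0,\infty)$. The sample Gram matrix, on the full sample or a training sample, differs from it by $O_P(J/\sqrt N)=o_P(1)$ in Frobenius norm. This gives (M3). The sample-mean part of (M5) follows from Chebyshev's inequality, since $X_j^2=1$ for every $j$ on regular observations.

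\textbf{Step 2.} Suppose that, with probability tending to one, the loadings lie in a fixed compact subset of $(0,\infty)$. The penalty weights then have exact order $\sqrt{L/N}$, which is much larger than $\rho$ and is $o(\sigma)$.

Consider the expected gradient of each loss at its reference vector. In the coordinates $X_1,\dots,X_J$ it is $O(\rho)$, because flipping one sign changes $H$ by $2\rho$. In the coordinates $X_0$ and $Z$ it is $O(\sigma^2)$, by a Taylor expansion in $H$, which is independent of $X_0$ with mean zero and variance $\sigma^2$. The sample gradient differs from its expectation by $O_P(\sqrt{J/N})=o_P(\sigma)$ in norm. The reference vector vanishes on $X_1,\dots,X_J$, so a subgradient of the penalty cancels the expected gradient in those coordinates. The penalized objective therefore has a subgradient of norm $o_P(\sigma)$ at the reference vector.

Within distance $\sigma$ of that vector, the linear index of a regular observation moves by at most $\sigma\sqrt{J+2}=o(1)$, so it stays bounded. By Step 1, each loss is strongly convex on this ball with modulus bounded away from zero; exceptional observations only add convex terms. At distance $t\le\sigma$, the objective thus exceeds its reference value by at least $ct^2-o_P(\sigma)t$, for a constant $c>0$. By convexity, every minimizer is within $o_P(\sigma)$ of the reference vector.

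\textbf{Step 3.} The initial loadings are $1/2+o_P(1)$ or $1+o_P(1)$, uniformly in $j$. After a fit as in Step 2, the regular residuals are uniformly within $o_P(1)$ of the true errors, and the exceptional residuals are $O_P(L^4)$. The updated loadings are then uniformly within $o_P(1)$ of $\|u\|_2$, $\|v\|_2$ or $\|e\|_2$. By induction, Step 2 applies at every iteration.

Finally, each reference vector is within $\sigma$ of the true one, and $\Lambda$ is Lipschitz. The $L^2$ errors are therefore $O_P(\sigma)=o_P(\sqrt{s_NL/N})$, which completes (M5).
\end{proof}

\subsection{Without the Product Rate}
Use design (a). The fitted propensity index is uniformly within $o_P(1)$ of $X_0=\pm1$, so Assumption \ref{a:add}(i) holds. Let $\hat w_k$ and $w^*$ be the weights built from $\hat p_k$ and $\Lambda(X_0)$. We have $\|w^*-w_0\|_2=O(\sigma)$, and Lemma \ref{lem:lasso} gives $\|\hat w_k-w^*\|_2+\|\hat g_k\|_2=o_P(\sigma)$. Moreover, uniformly in $X$,
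\[
\Ep[w^*-w_0\mid X]=\frac{\Lambda(X_0+H)-\Lambda(X_0)}{\Lambda(X_0)(1-\Lambda(X_0))}=H(1+o(1)).
\]
The bias formula in Lemma \ref{lem:score} now yields
\[
\Ep[\psi(W;0,\hat\eta_k)]=\Ep[(w_0-\hat w_k)(\hat g_k-H)]=\Ep[(w^*-w_0)H]+o_P(\sigma^2)=\sigma^2(1+o_P(1)).
\]
Since $\sqrt N\sigma^2\sim L^{1/5}$, the last term of \eqref{eq:split} diverges. Theorem \ref{thm:clt} shows that $\hat{\mathbb G}_N(0)$ and $\hat\Omega(0,0)$ are $O_P(1)$. Hence $AR(0)\to\infty$ in probability.

\subsection{Without Fitted Overlap}
Use design (b). Here $\sqrt N\sigma^2\le L^{-6/5}$, so Assumption \ref{a:add}(iii) holds. Put $T=L^4J\rho\sim L^{12/5}$. At $x^*$ we have $X_0=-T$ and $Y=T\pm1$. Since $\sigma(1+|x^*|)=O(T)$, Lemma \ref{lem:lasso} gives
\[
\hat g_k(z,x^*)=o_P(T)\quad(z=0,1),\qquad \hat p_k(x^*)=\Lambda(-T+o_P(T)).
\]
With probability tending to one, $A_k=1/\hat p_k(x^*)$ therefore exceeds $e^{T/2}$, which outgrows every power of $N$.

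Let $n_k$ count the exceptional observations in $I_k$ with $Z=1$. It is binomial with mean asymptotic to $L/(2K)$, so $\min_kn_k\to\infty$ in probability. These observations have score $A_kT(1+o_P(1))$, and all other scores are $O_P(T)$, both uniformly in $i$. By \eqref{eq:lower},
\[
AR(0)\ge(1+o_P(1))\frac{(\sum_kn_kA_k)^2}{\sum_kn_kA_k^2}\ge(1+o_P(1))\min_kn_k\to\infty.
\]
Also $\hat\Omega(0,0)\ge\max_{i,j}(\hat\psi_i(0)-\hat\psi_j(0))^2/(2N)\to\infty$ in probability, while $\Omega(0,0)=\Ep[w_0^2]\le\varepsilon^{-2}$. This completes the proof of Proposition \ref{prop:counter}.\qed

\end{document}
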